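\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\title{A short proof of the Cadney--Linden--Winter\\
constrained inequalities for the von Neumann entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cadney, Linden and Winter proved an infinite family of entropy inequalities for
finite-dimensional quantum states with $I(A:C|B)=I(B:C|A)=0$, by way of the
structure theory of quantum Markov chains. We give a short proof that needs no
structure theory: apply the Petz recovery map repeatedly, and use strong
subadditivity. The recovery property is also proved here, by linear algebra.
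The argument requires only one of the two constraints, the other becoming a
linear term in the inequality. We also give a short proof that the original
inequalities are independent.
\end{abstract}

\section{Introduction}

The von Neumann entropies $S(\rho)=-\Tr\rho\log\rho$ of the parts of a composite
quantum system are tied together by strong subadditivity \cite{LR73} and weak
monotonicity,
\begin{align}
I(A:B|C):=S(AC)+S(BC)-S(C)-S(ABC)&\geq0, \tag{SSA}\label{SSA}\\
S(AB)+S(AC)-S(B)-S(C)&\geq0. \tag{WMO}\label{WMO}
\end{align}
For up to three parties these \emph{basic inequalities} describe the closure of
the set of entropy vectors \cite{Pip03}. Whether they do so for more parties is
open.

The Shannon entropy is known to obey further linear laws. The first
unconstrained one is due to Zhang and Yeung \cite{ZY98}, and Makarychev,
Makarychev, Romashchenko and Vereshchagin \cite{MMRV02} extended it to an
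infinite family. Their proofs use what is now called the copy lemma
\cite{DFZ11}: given random variables $A,B,C,X$, one can resample $C$ from its
conditional law given $AB$. This preserves the distributions of $ABC$ and $ABX$
and makes $I(C:X|AB)$ vanish. General quantum states admit no such operation.

Quantum inequalities beyond the basic ones have been found under constraints,
first by Linden and Winter \cite{LW05}. Cadney, Linden and Winter \cite{CLW12}
then proved that $I(A:C|B)=I(B:C|A)=0$ implies, for every $n\geq1$,
\begin{equation}\label{Cn}
S(X_1\ldots X_n)+(n-1)I(AB:C)\leq\sum_{i=1}^nS(X_i)+\sum_{i=1}^nI(A:B|X_i).
\tag{$C_n$}
\end{equation}
Their proof starts from the direct sum decomposition of quantum Markov chains
\cite{HJPW04}, which in turn rests on Petz's recovery theorem
\cite{Petz86,Petz03} and the Koashi--Imoto theorem \cite{KI02}. The
decompositions belonging to the two constraints are matched as in \cite{LW05},
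giving a classical label shared by $A$ and $B$. The label is measured into a new
register, which is finally eliminated by an entropy calculation. Majenz
\cite{Maj18} obtained a further inequality along these lines, and Hayashi and
Zhao have rederived the shared label from the decomposition \cite{HZ26a} and from
the theory of sufficient algebras \cite{HZ26b}. The recent review \cite{RRBLT26}
still names the decomposition as the crucial tool, and we know of no earlier
proof of \eqref{Cn} that avoids such structure theory.

Here we show that the recovery map alone is enough, because repeating it does the
work of the copy lemma. No decomposition, common label or measurement is needed,
and one constraint suffices if the other is added to \eqref{Cn} as a linear term.

The ingredients have precedents. The closing entropy calculation is in substance
the classical one of \cite{ZY98,MMRV02}. Li and Winter \cite{LiW18} iterated a
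recovery map to produce many copies of a system, and the channel that we iterate
is the one whose invariant states are analysed in \cite{HJPW04}. Finding a small
conditional mutual information in a bounded sum is a familiar device, used for
example in \cite{BH13}. Our contribution is to combine these into a proof of
\eqref{Cn}.

Section~\ref{notation} collects the elementary facts that we use, and
section~\ref{result} contains the whole proof. Section~\ref{independence} treats
independence, section~\ref{variants} derives some variants, and
section~\ref{discussion} discusses what remains open.

\section{Entropy Inequalities}\label{notation}

All Hilbert spaces are finite-dimensional, which is the setting of
\cite{HJPW04} and hence of \cite{CLW12}. States need not have full rank, and
logarithms are natural. A channel is a completely positive trace-preserving map.
Channels and operators act as the identity on systems that are not mentioned.

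We write $S(P|Q)=S(PQ)-S(Q)$ and $I(P:Q)=S(P)-S(P|Q)$. Expanding the definitions
gives the chain rule $I(P:QR)=I(P:Q)+I(P:R|Q)$. Two standard forms of \eqref{SSA}
will be used. The first is
\begin{equation}\label{subadd}
S(X_1\ldots X_n|C)\leq\sum_{i=1}^nS(X_i|C),
\end{equation}
where the difference of the two sides is $\sum_iI(X_i:X_1\ldots X_{i-1}|C)$. The
second is \emph{data processing}: if $\tau_{P'QR}$ is obtained from $\rho_{PQR}$
by a channel $P\to P'$, then
\begin{equation}\label{DP}
I(P':Q|R)_\tau\leq I(P:Q|R)_\rho ,
\end{equation}
where $R$ may be trivial. Indeed, dilate the channel to an isometry $P\to P'F$.
The difference of the two sides is then $I(F:Q|P'R)\geq0$.

\section{Main Result}\label{result}

We prove Theorem 1 of \cite{CLW12} in the following more general form.

\begin{thm}\label{main}
Let $n\geq1$, and let $\rho$ be a state on finite-dimensional systems
$A,B,C,X_1,\ldots,X_n$ with $I(B:C|A)_\rho=0$. Then
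\begin{equation}\label{maineq}
S(X_1\ldots X_n)_\rho+(n-1)I(AB:C)_\rho
\leq\sum_{i=1}^n\bigl[S(X_i)_\rho+I(A:B|X_i)_\rho\bigr]+nI(A:C|B)_\rho .
\end{equation}
In particular, if also $I(A:C|B)_\rho=0$, then \eqref{Cn} holds.
\end{thm}

Restricting $A$ to the support of $\rho_A$ changes no entropy, so we take
$\rho_A$ to be invertible from now on. The constraint then says that $C$ can be
regenerated from $A$, in the following sense.

\begin{prop}[Petz \cite{Petz86,Petz03}]\label{petz}
If $I(B:C|A)_\rho=0$, there is a channel $\cR:A\to AC$ with
$\cR(\rho_{AB})=\rho_{ABC}$.
\end{prop}

This is a standard fact. To keep all the work in view, we prove it at the end of
the section.

\begin{proof}[Proof of Theorem \ref{main}]
Write $X=X_1\ldots X_n$. We discard $C$, regenerate it from $A$, and repeat:
\[
\sigma^{(0)}=\rho,\qquad \sigma^{(k)}=\cR\bigl(\sigma^{(k-1)}_{ABX}\bigr).
\]
A subscript $k$ will mean evaluation in $\sigma^{(k)}$. For $k\geq1$ these states
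have three properties.
\begin{enumerate}[(i)]
\item $\sigma^{(k)}_{ABC}=\rho_{ABC}$ and $\sigma^{(k)}_X=\rho_X$.

This follows by induction, since $\cR(\rho_{AB})=\rho_{ABC}$ and $\cR$ does not
act on $X$.

\item $I(C:B|X_i)_k\leq I(A:B|X_i)_\rho$ for every $i$.

This is \eqref{DP}, since $\sigma^{(k)}_{CBX}$ is obtained from $\rho_{ABX}$ by a
channel $A\to C$.

\item $I(C:X)_k\leq I(A:C)_\rho+\varepsilon_k$, where
$\varepsilon_k:=I(C:X|A)_k\to0$.

The bound is $I(C:X)_k\leq I(C:AX)_k$ together with (i). For the limit, the chain
rule and \eqref{DP} give
\[
0\leq\varepsilon_k=I(AC:X)_k-I(A:X)_k\leq I(A:X)_{k-1}-I(A:X)_k ,
\]
so that $\sum_k\varepsilon_k\leq I(A:X)_\rho<\infty$.
\end{enumerate}
In any state, the chain rule and \eqref{SSA} give
\[
S(X_i)+I(C:B|X_i)=S(X_i|C)+I(C:BX_i)\geq S(X_i|C)+I(B:C).
\]
Summing over $i$ and using \eqref{subadd}, we get
\[
\sum_{i=1}^n\bigl[S(X_i)+I(C:B|X_i)\bigr]\geq S(X)-I(C:X)+nI(B:C).
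\]
Apply this to $\sigma^{(k)}$, insert (i)--(iii), and let $k\to\infty$:
\[
\sum_{i=1}^n\bigl[S(X_i)_\rho+I(A:B|X_i)_\rho\bigr]
\geq S(X)_\rho-I(A:C)_\rho+nI(B:C)_\rho .
\]
This is \eqref{maineq}, because $I(A:C)_\rho=I(AB:C)_\rho$ by the constraint, and
$I(B:C)_\rho=I(AB:C)_\rho-I(A:C|B)_\rho$.
\end{proof}

The following proof of the recovery property is an arrangement of known
arguments. It uses Kosaki's variational expression for the relative entropy
\cite{Kos86} and completes a square; compare \cite{Petz03,Rus07,CV17}.

\begin{proof}[Proof of Proposition \ref{petz}]
Put $K=\rho_{AC}^{1/2}\rho_A^{-1/2}$ and
$\cR(\omega)=K(\omega\otimes\id_C)K^\dagger$. This is a channel, since
$\Tr_CK^\dagger K=\id_A$. It suffices to show that
$K\rho_{AB}^{1/2}=\rho_{ABC}^{1/2}$.

Let $p=\sum_\lambda\lambda P_\lambda$ and $q=\sum_\mu\mu Q_\mu$ be the spectral
decompositions of a state $p$ and of an operator $q\geq0$ whose support contains
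that of $p$. For $t>0$ define
\[
z_t=\sum_{\lambda,\mu>0}\frac{\lambda}{\lambda+t\mu}\,Q_\mu P_\lambda,\qquad
m_t=\sum_{\lambda,\mu>0}\frac{t\lambda\mu}{\lambda+t\mu}\,\Tr Q_\mu P_\lambda .
\]
For any operator $z$, completing the square in each block $Q_\mu zP_\lambda$
gives, in the Hilbert--Schmidt norm,
\begin{equation}\label{square}
\Tr p(\id-z)^\dagger(\id-z)+t\Tr qzz^\dagger
=m_t+\|(z-z_t)p^{1/2}\|^2+t\|q^{1/2}(z-z_t)\|^2 .
\end{equation}
(For the blocks with $\mu=0<\lambda$, note that $Q_0P_\lambda=0$.) The scalar
integrals
$\int_0^\infty\bigl(\frac1{1+t}-\frac{\mu}{\lambda+t\mu}\bigr)dt=\log\frac\lambda\mu$
and
$\int_0^\infty\frac{\lambda}{\lambda+t\mu}\frac{dt}{\pi\sqrt t}=\sqrt{\lambda/\mu}$
give
\begin{equation}\label{integrals}
\int_0^\infty\Bigl(\frac1{1+t}-\frac{m_t}t\Bigr)dt=\Tr p(\log p-\log q),\qquad
\int_0^\infty z_t\,\frac{dt}{\pi\sqrt t}=q^{-1/2}p^{1/2},
\end{equation}
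with logarithms and inverses taken on the supports.

Now take $(p,q)=(\rho_{ABC},\rho_{AC}\otimes\id_B)$, and let $z'_t,m'_t$ belong to
the pair $(\Tr_Cp,\Tr_Cq)=(\rho_{AB},\rho_A\otimes\id_B)$. At
$z=z'_t\otimes\id_C$ the left side of \eqref{square} equals $m'_t$, as we see by
tracing out $C$ and using \eqref{square} for the second pair. The first formula
in \eqref{integrals} therefore gives
\[
0=I(B:C|A)_\rho=\int_0^\infty\frac{m'_t-m_t}{t}\,dt
\geq\int_0^\infty\|q^{1/2}(z'_t\otimes\id_C-z_t)\|^2\,dt .
\]
By continuity, $q^{1/2}(z'_t\otimes\id_C)=q^{1/2}z_t$ for all $t>0$. Integrating
this with the second formula in \eqref{integrals} yields
$\rho_{AC}^{1/2}\rho_A^{-1/2}\rho_{AB}^{1/2}=\rho_{ABC}^{1/2}$.
\end{proof}

\section{Independence of the Inequalities}\label{independence}

It is also shown in \cite{CLW12} that, for $n\geq2$, the inequality $C_n$ is not a
linear consequence of the basic inequalities, the two constraints, and the
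instances of $C_p$, $p\neq n$, with the same constrained parties. This is
separate from Theorem~\ref{main}, but it too has a short proof. We keep their
strategy of exhibiting a set function and making it monotone by an additive
term, and we choose a function that is easier to check.

Let $Y=\{x_1,\ldots,x_n\}$ and $Z=\{a,b,c\}$. For a function $g$ on the subsets of
$Y\cup Z$ with $g(\emptyset)=0$, put
$g(\alpha:\beta|\gamma)=g(\alpha\gamma)+g(\beta\gamma)-g(\gamma)-g(\alpha\beta\gamma)$,
where juxtaposition denotes union. The instances of $C_p$ in question read
\[
L_p:=\sum_{i=1}^p\bigl[g(\alpha_i)+g(a:b|\alpha_i)\bigr]
-g(\alpha_1\ldots\alpha_p)-(p-1)g(ab:c|\emptyset)\geq0,
\]
with $\alpha_1,\ldots,\alpha_p\subseteq Y$ disjoint and possibly empty. Recall
that $g$ satisfies all instances of \eqref{SSA}, or is \emph{submodular}, if and
only if $g(i:j|\alpha)\geq0$ for all distinct elements $i,j\notin\alpha$. This
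follows from the chain rule. A monotone $g$ satisfies \eqref{WMO}.

\begin{prop}[\cite{CLW12}]
For each $n\geq2$ there is a monotone submodular $g$ with
$g(\emptyset)=g(a:c|b)=g(b:c|a)=0$ such that $L_p\geq0$ whenever $p\neq n$, while
$L_n<0$ for $\alpha_i=\{x_i\}$.
\end{prop}

\begin{proof}
Let $u(M)=1$ if $\emptyset\neq M\subseteq Z$, and $u(M)=0$ otherwise. For a
nonempty set $T$, let $h_T(M)=-1$ if $T\subseteq M$, and $h_T(M)=0$ otherwise.
Then $h_T(i:j|\alpha)$ equals $1$ if $ij\subseteq T\subseteq ij\alpha$, and $0$
otherwise. Let $\cT$ consist of the sets $T$ that meet both $Y$ and $Z$ and have
$T\cap Z\neq ab$. Put
\[
g(M)=u(M)+2\sum_{T\in\cT}h_T(M)+\delta\,h_{ab}(M)+\kappa|M|,
\]
where
$\max\bigl\{\frac{n-2}{n-1},\frac{n-1}{n+1}\bigr\}\leq\delta<\frac{n-1}n$ and
$\kappa$ is large enough to make $g$ monotone.

Only $u$ can contribute negatively to $g(i:j|\alpha)$, and it contributes at least
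$-2$. Its contribution is nonnegative if $ij\alpha$ lies within $Y$ or within $Z$,
or if $ij=ab$ and $\alpha\subseteq Y$. In every other case some $T\in\cT$
contributes $+2$. Indeed, we can take $T=ij\alpha$ unless $ij\alpha\cap Z=ab$, and
in that event we remove from $ij\alpha$ one element of $ab$ that is not in $ij$.
Thus $g$ is submodular.

No $T\in\cT$ is contained in $Z$ or in $abY$. Hence $g(a:c|b)=g(b:c|a)=0$ and
$g(ab:c|\emptyset)=1$. Likewise, for $\alpha\subseteq Y$ we have
$g(\alpha)=\kappa|\alpha|$, and $g(a:b|\alpha)$ equals $\delta+1$ if $\alpha$ is
empty and $\delta$ otherwise. If exactly $m\leq\min(p,n)$ of the $\alpha_i$ are
nonempty, it follows that
\[
L_p=p\delta-(m-1).
\]
For $p<n$ we have $p\delta\geq p-1$, and for $p>n$ we have $p\delta\geq n-1$, so
$L_p\geq0$ in both cases. For $p=m=n$ we have $L_n<0$.
\end{proof}

\section{Variants of the Inequalities}\label{variants}

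Since $\cR$ supplies a new system in place of $C$, the original $C$ is free to
serve as one of the $X_i$. This gives Theorem 5 of \cite{CLW12}, again with one
constraint turned into a linear term.

\begin{thm}\label{variant}
Under the hypotheses of Theorem \ref{main}, the entropies of $\rho$ satisfy
\begin{multline*}
S(CX_1\ldots X_n)+nI(AB:C)\leq\sum_{i=1}^n\bigl[S(X_i)+I(A:B|X_i)\bigr]\\
+S(C)+I(A:B|C)+(n+1)I(A:C|B).
\end{multline*}
\end{thm}

\begin{proof}
Apply $\cR$ to $\rho$ without discarding $C$. Call the new system $C'$ and the
resulting state $\tau$, and set $X_{n+1}=C$. Then $\tau_{ABC'}$ is a copy of
$\rho_{ABC}$, the state of $X_1\ldots X_{n+1}$ is unchanged, and
$I(A:B|X_i)_\tau\leq I(A:B|X_i)_\rho$ for $i\leq n+1$ by \eqref{DP}. Now apply
Theorem~\ref{main} to $\tau$, with $C'$ and $n+1$ in place of $C$ and $n$.
\end{proof}

Theorems $1'$ and $5'$ of \cite{CLW12} follow as they do there. One takes a
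purifying system $E$ as an additional $X_i$ in Theorems \ref{main} and
\ref{variant}, and removes it using the equality of the entropies of
complementary systems.

For $n=1$ and $X_1=D$, Theorem~\ref{variant} takes a familiar form. By the identity
\[
I(AB:C)=I(A:B)-I(A:B|C)+I(A:C|B)+I(B:C|A),
\]
it says that the Zhang--Yeung inequality
\begin{equation}\label{ZY}
I(A:B)\leq2I(A:B|C)+I(A:C|B)+I(B:C|A)+I(A:B|D)+I(C:D)
\end{equation}
holds for every finite-dimensional state with $I(B:C|A)=0$. By symmetry it also
holds when $I(A:C|B)=0$.

\section{Discussion}\label{discussion}

The inequalities of Cadney, Linden and Winter follow from one observation. If $A$
can regenerate $C$ any number of times, then the later copies reveal almost
nothing about $X$ beyond what $A$ retains, because whatever they reveal is
deducted from the finite quantity $I(A:X)$. The states $\sigma^{(k)}$ need not
converge, and we never have to describe them.

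The proof does rely on exact recovery, which keeps the state of $ABC$ fixed
through arbitrarily many rounds. With approximate recovery the errors may
accumulate, and we obtain no unconstrained inequality. Some classical
inequalities do fail without constraints: Sun \cite{Sun26} and Fanizza
\cite{Fan26} have shown that \eqref{ZY}, with every term conditioned on a fifth
quantum system, can be violated. Whether \eqref{ZY} itself holds for all quantum
states is still open. By Theorem~\ref{variant}, a finite-dimensional
counterexample must have both $I(A:C|B)>0$ and $I(B:C|A)>0$.

\end{document}
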